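# Locating a semi-obnoxious covering facility with repelling convex polygons in optimal time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Continuous location; Semi-obnoxious facility; Margin maximization; Prune-and-search; Lower bound

**Abstract.** A facility must be placed in the plane close to $n$ points and far from $m$ convex polygons, by maximizing the quadratic margin of Plastria, Gordillo and Carrizosa. Necessary and sufficient conditions are given for optimality and for the existence of a solution, without assuming general position. When the polygons have disjoint interiors and each is stored as an array of at most $k$ vertices in cyclic order, the problem is solved exactly and deterministically in $O(n+m\log k)$ time on a real RAM. This bound is optimal, even among randomized algorithms. The main tool is a simultaneous search in any fixed number of trees.

## 1. Introduction

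A transmitter or a siren should reach all its users while disturbing the surrounding areas as little as possible. Plastria, Gordillo and Carrizosa [17] model such a semi-obnoxious facility by two concentric disks. One covers $n$ demand points, the other avoids $m$ convex polygons with at most $k$ vertices each, and the difference of the squared radii is maximized. For data in general position they derive a finite dominating set and enumerate it in time

$$O\big((n+km)^4+n^3(km)^2+n^2(km)^3\big).$$

We know of no later improvement for this model, but several neighboring results are relevant. Circular separability of point sets is a linear program [16], and that of two polygons can be decided in linear time [3]. The linearization used in [16] also shows that the objective of [17] is concave. Standard methods for optimization in fixed dimension [4,7,8] then lead to $O(n+km)$ time, and we regard this as the bound to beat.

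A faster algorithm must leave most vertices unread. Logarithmic algorithms are known for the intersection and distance of two convex objects [1,6,9]. The closest work to ours is the tentative prune-and-search of Kirkpatrick and Snoeyink [13], which treats compositions of two or three functions and finds the Voronoi vertices of three convex polygons. A compact Voronoi diagram of disjoint convex polygons can be built in $O(m\log(km))$ time [14], but it takes no account of demand points. The technique for implicit linear programs in [5] requires violation tests whose cost grows polynomially, so it gives no logarithmic bound.

The present paper differs from this work as follows.

- For convex polygons with disjoint interiors, stored as arrays in cyclic order, we solve the problem in deterministic $O(n+m\log k)$ real RAM time (Theorem 16). No preprocessing or general position is needed, and the points need not be separable from the polygons.
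- We prove a matching lower bound in all three parameters, valid also for randomized algorithms with bounded error (Theorem 17).
- The necessary conditions of [17] are replaced by one necessary and sufficient condition (Theorem 2).
- Our search method handles any fixed number of trees, which need not be built in advance (Theorem 7). This is what lets the costs of the unsorted points and of the polygons add instead of multiply.

Section 2 states the model and Section 3 the optimality conditions. The algorithm is developed in Section 4, and Section 5 describes instances on which it cannot be improved.

## 2. The model

### 2.1. The optimization problem

Let $G_+$ be a set of $n\ge1$ points in $\mathbb R^d$, let $G_-=\{S_1,\dots,S_m\}$ be a family of $m\ge1$ convex polytopes, and put $S=\bigcup_jS_j$. The dimension is arbitrary in Section 3. Elsewhere $d=2$ unless stated otherwise. Write $CH$ for the convex hull, $B(x,r)$ for a closed ball, and $\operatorname{pr}_j(x)$ for the point of $S_j$ nearest to $x$. With

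$$r_+(x)=\max_{a\in G_+}\|x-a\|,\qquad r_-(x)=\min_j\|x-\operatorname{pr}_j(x)\|,$$

Problem (10) of [17] reads

$$\max_x\ f(x),\qquad f(x)=r_-^2(x)-r_+^2(x).\tag{1}$$

Its value may be negative or infinite. We also use the weighted objectives

$$f_\mu(x)=r_-^2(x)-(1+\mu)\,r_+^2(x),\qquad \mu\ge0.$$

The *active points* at $x$ are the points of $G_+$ at distance $r_+(x)$, and they form the set $A_+(x)$. The *contact points* are the points $\operatorname{pr}_j(x)$ at distance $r_-(x)$, and they form the set $Y(x)$.

### 2.2. The computational model

We use the real RAM, with the input in memory. A convex polygon has nonempty interior and is given as an array of its extreme points in cyclic order. Each array has at most $k$ entries, where $k\ge3$. The following known results are used.

- In $O(\log k)$ time one can find a vertex of a convex polygon that is extreme in a given direction, the projection of a point on the polygon, and a closest pair of points of two disjoint convex polygons [6,9].
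- In deterministic linear time one can solve a linear program in three variables and find the smallest disk enclosing a planar point set [15].
- In deterministic linear time one can find a *centerpoint* of $s$ points in the plane [11]. This is a point $z$ such that every open halfplane missing $z$ contains at most $2s/3$ of the points.

An *elementary formula* is a first-order formula over the reals, taken from a fixed finite list, whose parameters are a bounded number of input coordinates and possibly one further number such as $\mu$. By quantifier elimination [2] it is decided in constant time. The logarithmic routines above branch only on such formulas.

Locations and radii are stored as elementary formulas defining them. The output is therefore exact, and its coordinates are roots of polynomials of bounded degree that can be computed in constant time.

**Remark 1.** We use symbolic perturbation in the following standard form. Suppose an algorithm is correct for all small values of a parameter $\mu>0$ and uses $\mu$ only in elementary formulas. For a given input there are finitely many such formulas, and each has a constant truth value on some interval $(0,\mu_0)$. This eventual value is itself expressed by an elementary formula. Branching on eventual values gives, within the same time bound, a single run that is valid for all sufficiently small $\mu>0$.

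## 3. Necessary and sufficient conditions for optimality

Theorem 4 of [17] states that at an optimum the hull of the active points meets the hull of the active polygons. Replacing the polygons by their contact points makes the condition sufficient too.

**Theorem 2.** *For $\mu\ge0$ the function $f_\mu$ is concave, and $x$ maximizes it if and only if*

$$(1+\mu)z-\mu x\in CH(Y(x))\quad\text{for some }z\in CH(A_+(x)).\tag{2}$$

*In particular, $x$ solves (1) if and only if $CH(A_+(x))\cap CH(Y(x))\ne\emptyset$. At most $d+2$ active and contact points in total are needed in (2). For $\mu>0$ there is exactly one maximizer $x_\mu$.*

**Proof.** For fixed $a$ and $y$, the function $\|x-y\|^2-(1+\mu)\|x-a\|^2$ is $-\mu\|x\|^2$ plus an affine function. Taking minima shows that $f_\mu+\mu\|x\|^2$ is concave. This gives concavity of $f_\mu$, and existence and uniqueness for $\mu>0$.

Moreover, $f_\mu$ is the minimum over all pairs $(a,j)$ of the concave differentiable functions

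$$\|x-\operatorname{pr}_j(x)\|^2-(1+\mu)\|x-a\|^2,$$

whose gradients are $2\big((1+\mu)a-\operatorname{pr}_j(x)-\mu x\big)$. So $x$ is a maximizer exactly when $0$ lies in the convex hull of the gradients of the minimizing pairs. These pairs form a product set, which gives (2).

Finally, (2) is a system of $d+2$ linear equations in the nonnegative coefficients of two convex combinations. A basic solution has at most $d+2$ nonzero entries. □

The next result includes the converse of Theorem 9 of [17].

**Theorem 3.** *Problem (1) is unbounded if $CH(G_+)\cap CH(S)=\emptyset$, and has an optimal solution otherwise. The limit of $x_\mu$ as $\mu\downarrow0$ exists exactly in the second case, and it is then the unique optimal solution with smallest $r_+$.*

**Proof.** We have

$$f(x)=\min_{a\in G_+,\,y\in S}\big(\|y\|^2-\|a\|^2+2x^t(a-y)\big).$$

If the hulls are disjoint, $f$ tends to $+\infty$ along a normal of a strictly separating hyperplane.

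If they meet we use induction on $d$, the case $d=0$ being trivial. When no hyperplane separates them weakly, $\min_{a,y}u^t(a-y)$ is negative on the whole unit sphere. Then $f(x)\to-\infty$ as $\|x\|\to\infty$, and the maximum is attained.

Otherwise, after a translation, some unit vector $u$ satisfies $u^ta\ge0\ge u^ty$ for all $a\in G_+$ and $y\in S$. Let $H=u^\perp$. The hulls of $G_+\cap H$ and $S\cap H$ meet, so the instance cut out by $H$ has an optimal solution $x'\in H$. For $x=x'+su$ and any $w$,

$$\|x-w\|^2=\|x'-w\|^2+s^2-2s\,u^tw.$$

For large $s$, therefore, all active points lie in $H$ and all nearest polytopes meet $H$. Let $p$ be the projection of $x'$ on a nonempty set $S_j\cap H$. For large $s$ every vertex $v$ of $S_j$ satisfies

$$(x-p)^t(v-p)=(x'-p)^t(v-p)+s\,u^tv\le0,$$

so $p=\operatorname{pr}_j(x)$. Thus $x$ has the same active and contact points as $x'$ has within $H$, and it is optimal by Theorem 2.

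If $\hat x$ is optimal, then $f_\mu(x_\mu)\ge f_\mu(\hat x)$ gives $r_+(x_\mu)\le r_+(\hat x)$ and $f(x_\mu)\ge f(\hat x)-\mu r_+^2(\hat x)$. Hence $x_\mu$ stays bounded, and each cluster point is an optimal solution with smallest $r_+$. There is only one such solution, because the optimal set is convex and $r_+^2$ is strictly convex. Conversely, if $x_\mu$ converges, then $f(x_\mu)\ge f(x)-\mu r_+^2(x)$ for all $x$ shows that the limit is optimal. □

The algorithm will compare the true optimum with hypothetical ones that agree with only a few of the data. It needs a form of uniqueness that covers this situation.

**Definition 4.** A *configuration* is a tuple of points $(x,z,y_1,\dots,y_m)$.

- It is *genuine* if $z\in CH(A_+(x))$ and $y_j=\operatorname{pr}_j(x)\in\partial S_j$ for all $j$.
- It is *$\mu$-balanced* if $(1+\mu)z-\mu x$ is a convex combination of those points among $y_1,\dots,y_m$ that are nearest to $x$.

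Two configurations, the second written with primes, are *compatible* if

$$(x-x')^t(z-z')\le0\tag{3}$$

and, for every $j$, the points $y=y_j$ and $y'=y_j'$ satisfy

$$(x-y)^t(y'-y)\le0,\qquad (x'-y')^t(y-y')\le0.\tag{4}$$

**Theorem 5.** *For $\mu>0$, compatible $\mu$-balanced configurations have $x=x'$.*

**Proof.** Let $y_i$ be nearest to $x$ and $y_j'$ nearest to $x'$ in the respective configurations. By (4),

$$\|x-y_i\|\le\|x-y_j\|\le\|x-y_j'\|,\qquad \|x'-y_j'\|\le\|x'-y_i'\|\le\|x'-y_i\|.$$

Squaring and adding gives $(x-x')^t(y_i-y_j')\ge0$. Taking convex combinations and using (3), we obtain

$$\mu\|x-x'\|^2\le(1+\mu)(x-x')^t(z-z')\le0.\qquad\square$$

## 4. An algorithm to build an optimal solution

Section 4.1 gives a combinatorial search method. Section 4.2 uses it to find the contact points on a bounded number of polygons. Section 4.3 reduces the general case to that one, and Section 4.4 assembles the algorithm.

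### 4.1. Searching several trees at once

Removing an edge from a finite tree leaves two subtrees, the *sides* of that edge.

**Definition 6.** A *hierarchy* on a tree $T$ is a finite recursive subdivision into subtrees, called *cells*, starting with $T$ itself. It has the following properties.

- Each cell is either *terminal*, and then consists of one vertex, or is partitioned into at most four cells, its children.
- At most four edges leave any cell.
- A nonterminal cell $c$ has an integer cost $w(c)\ge1$, known when $c$ is created. It can be *split* in $O(w(c))$ time, which produces its children and the edges leaving them.
- For two distinct edges so produced, the side of the first that contains the second can be found in constant time.

The *length* of the hierarchy is the largest total cost along a descending chain of cells.

Let $T_1,\dots,T_q$ be trees, and let $t=(t_1,\dots,t_q)$ be an unknown tuple of vertices. In a *duel* we choose one edge in each tree, with sides $U_j$ and $U_j'$, and an oracle rejects one of the products $\prod_jU_j$ and $\prod_jU_j'$. The oracle is *truthful* if it never rejects a product containing $t$. Note that $t$ may lie in neither product.

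**Theorem 7.** *Fix $q$, and let the trees have hierarchies of lengths $L_1,\dots,L_q$. With $O(1+\sum_jL_j)$ duels and additional time, whatever the answers, one can list at most $q!$ pairs $(j,s)$ with $s$ a vertex of $T_j$. If the oracle is truthful, then $t_j=s$ for at least one listed pair.*

**Proof.** For each $j$ we grow a rooted tree $\mathcal H_j$, called a *history*. Each node $v$ has a *date* and a cell $c(v)$. The root has date $0$ and cell $T_j$, and dates increase strictly from parent to child. A node counts as its own ancestor.

A *box* is a tuple $(v_1,\dots,v_q)$ with $v_j\in\mathcal H_j$. Its ancestors are the ancestors of its coordinates. We keep a family $\mathcal F$ of boxes, initially just the tuple of roots. The *live* nodes of $\mathcal H_j$ are the root, the $j$th coordinates of the boxes, and their lowest common ancestors. Each live node has a *territory* $P(v)\subseteq c(v)$, which is a nonempty intersection of boundedly many sides. The territory of the root is $T_j$.

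After round $\tau$ the following will hold.

- **(I1)** $1\le|\mathcal F|\le q!$, so each history has at most $2\,q!$ live nodes.
- **(I2)** The territory of a live node lies in those of its live ancestors. Incomparable live nodes of a history have disjoint territories.
- **(I3)** For each $\sigma=1,\dots,\tau$, any two boxes, equal or not, have a common ancestor of date $\sigma$.
- **(I4)** If the oracle is truthful, then $t\in\prod_jP(v_j)$ for some box.

Round $\tau$ has four steps.

*Step 1: refine.* For each live node whose cell is nonterminal and not yet split, put a coin on that cell. Split a cell $c$ as soon as it holds $w(c)$ coins.

Let $E_j$ consist of the edges defining the live territories in $T_j$ and the edges leaving the children of all split cells of live nodes. Each component $C$ of $T_j-E_j$ lies inside or outside each live territory. By (I2), the live nodes whose territories contain $C$ form a chain. Give the deepest one, $v$, a new child with date $\tau$ and territory $C$. Its cell is the child of $c(v)$ containing $C$ if $c(v)$ has been split, and $c(v)$ otherwise.

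The previously live nodes and the new nodes together satisfy (I2) and are closed under lowest common ancestors. Replace each box by all tuples of new nodes descending from its coordinates, and discard duplicates. This preserves (I4), and (I3) for $\sigma<\tau$.

*Step 2: prune.* Suppose two boxes differ in every coordinate. For each $j$, some edge of $E_j$ separates their territories. Hold the duel on these edges and delete the box in the rejected product. Repeat while possible. Any two remaining boxes share a coordinate, so (I3) now holds for $\sigma=\tau$.

*Step 3: merge.* While $|\mathcal F|>q!$, do the following. Put $W_q=\mathcal F$ and $J_q=\{1,\dots,q\}$. For $i=q,\dots,1$, consider the nodes of the histories indexed by $J_i$ that are ancestors of at least $|W_i|/i$ boxes of $W_i$. The roots qualify. Let $u_i$ be such a node of latest date. Let $W_{i-1}$ be the set of boxes of $W_i$ with ancestor $u_i$, and obtain $J_{i-1}$ from $J_i$ by removing the index of the history of $u_i$.

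Then $|W_0|\ge|\mathcal F|/q!>1$. Replace the boxes of $W_0$ by the single box $Z$ whose coordinates are the nodes $u_i$. Since its date is latest, each $u_i$ is the lowest common ancestor of some box coordinates, so it has a territory. By (I2), (I4) is preserved.

To check (I3), suppose that $Z$ and some box $X$ of the family before this replacement have no common ancestor of date $\sigma$, where $1\le\sigma\le\tau$. We show by downward induction on $i$ that

> every box of $W_i$ shares with $X$ an ancestor of date $\sigma$ in a history indexed by $J_i$.

For $i=q$ this is (I3). Assume it for some $i\ge1$. The box $X$ has at most $i$ ancestors of date $\sigma$ in these histories, so one of them is an ancestor of at least $|W_i|/i$ boxes of $W_i$. Hence $u_i$ has date at least $\sigma$.

Suppose a box of $W_{i-1}$ shared with $X$ an ancestor $u$ of date $\sigma$ in the history of $u_i$. Then $u$ and $u_i$ would lie on one root path, and their dates would make $u$ an ancestor of $u_i$. So $u$ would be common to $Z$ and $X$, which was excluded. The statement therefore holds for $i-1$.

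For $i=0$ it is absurd, since $W_0\ne\emptyset=J_0$. Thus $Z$ shares an ancestor of each date with every $X$. In particular it has an ancestor of each date, and (I3) is preserved.

*Step 4: forget.* Determine the new live nodes. For each incomparable pair $u,u'$ of them in $\mathcal H_j$, choose one edge of $E_j$ separating their territories, and let $U(u,u')$ be its side containing $P(u)$. Replace each live territory $P(v)$ by the intersection of $c(v)$ with all sides $U(u,u')$ in which $u$ is a live ancestor of $v$.

Territories only grow, so (I4) is preserved. They remain nested along root paths and disjoint for incomparable nodes, which is (I2). Each is now defined by at most $4+(2\,q!)^2$ edges.

*Termination and cost.* Stop when every box has a coordinate with a terminal cell, and list the corresponding vertex for one such coordinate of each box. The list is correct by (I4).

Whenever a node with an unsplit nonterminal cell $c$ receives a child, $c$ receives a coin. So $c$ labels at most $w(c)$ nodes on any root path. A node of $\mathcal H_j$ with a nonterminal cell therefore has at most $L_j$ ancestors. By (I3), every box has at least $\tau$ ancestors after round $\tau$. Hence there are at most $1+\sum_jL_j$ rounds.

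Of the histories, only the live and new nodes and their ancestor relation are stored. A round thus uses $O(1)$ duels, coins and time, apart from splitting. The total time spent on splitting is proportional to the number of coins. □

Step 3 revokes earlier decisions, as tentative prune-and-search does [13]. Its repeated pigeonhole argument is modeled on the proof of the sunflower lemma [10].

### 4.2. Finding the contact points

We associate trees with the polygons and with $G_+$. Each vertex and each side will carry a condition given by an elementary formula.

#### 4.2.1. The tree of a polygon

A leftmost, a topmost, a rightmost and a bottommost vertex cut the boundary of a polygon into at most four chains. Let $p_0,\dots,p_h$ be one of them. Its edge vectors $e_l=p_l-p_{l-1}$ turn monotonically within one closed quadrant.

The tree of this chain is the path with vertices $1,\dots,h$. Repeated halving gives a hierarchy with unit costs and length $O(\log k)$. The conditions concern a pair $(x,y)$.

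- The condition of vertex $l$ is that $y$ is the projection of $x$ on $[p_{l-1},p_l]$.
- For the edge $\{i,i+1\}$, put
$$K^-=p_i-\operatorname{cone}(e_1,e_i),\qquad K^+=\big(p_i+\operatorname{cone}(e_{i+1},e_h)\big)\setminus\{p_i\}.$$
The condition of the side $\{1,\dots,i\}$ is that $y\in K^-$ and $(x-y)^t(w-y)\le0$ for all $w\in K^+$. For the other side, exchange $K^-$ and $K^+$.

**Lemma 8.**

1. *If $y$ is the projection of $x$ on the polygon and lies in $(p_{l-1},p_l]\setminus\{p_h\}$, then $(x,y)$ satisfies the conditions of vertex $l$ and of every side containing $l$.*
2. *If $(x,y)$ and $(x',y')$ satisfy the conditions of the same vertex, or of opposite sides of an edge, then (4) holds. In the second case $y\ne y'$.*

**Proof.** The vector $u=x-y$ is a nonnegative combination of the outer normals of $e_l$ and, if $y=p_l$, of $e_{l+1}$. The chain turns by at most a right angle, so $u^te_s\ge0$ for $s\le l$ and $u^te_s\le0$ for $s>l$.

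If $l\le i$, then $y\in K^-$, and every $w\in K^+$ satisfies

$$u^t(w-y)=u^t(w-p_i)+u^t(p_i-y)\le0.$$

If $l>i$, then $y\in K^+$ and the same inequality holds for $w\in K^-$. The vertex condition is clear. Part 2 follows from the definitions and from $K^-\cap K^+=\emptyset$. □

#### 4.2.2. The tree of the demand points

For a disk $B=B(x,r)$ put $\pi_B(w)=\|w-x\|^2-r^2$. The difference of two such functions is affine. A chord cuts a disk into two closed *caps*.

**Lemma 9.** *Let $[a,b]$ be a chord of a disk $D$, let $B$ be a disk containing $a$ and $b$, and let $z\in CH(D\cap\partial B)$. If $z\notin[a,b]$, then $B$ contains the cap of $D$ opposite to $z$. If $z\in(a,b)$, then $B$ contains at least one of the caps.*

**Proof.** The affine function $g=\pi_B-\pi_D$ is nonpositive on $[a,b]$, and $g(z)\ge0$. Every point of $D$ with $g\le0$ lies in $B$.

In the first case, the segment from $z$ to a point $w$ of the opposite cap meets the chord at a point other than $z$. This forces $g(w)\le0$. In the second case $g$ vanishes on the chord, so it is nonpositive on one of the caps. □

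Assume for now that $G_+$ is not collinear. We use the dual tree of a farthest-point Delaunay triangulation. Building all of it would be too slow, so its triangles are found one at a time by linear programming, as hull edges are in [12].

**Lemma 10.** *There is a triangulation of $CH(G_+)$ by diagonals in which the circumdisk of every triangle contains $G_+$, and whose dual tree has a hierarchy of length $O(n)$.*

**Proof.** We define the triangulation and the hierarchy together. A nonterminal cell is represented by a list $P\subseteq G_+$ and has cost $|P|$. Initially $P=G_+$. Each edge of $CH(P)$ is either an edge of $CH(G_+)$ or one of at most four *boundary diagonals*. Each diagonal is stored with a disk that contains $G_+$ and has it as a chord.

To split the cell, choose a point $z\in CH(P)$. If there are four boundary diagonals, their midpoints form a convex quadrilateral, and $z$ is the crossing point of its diagonals. Otherwise $z$ is a centerpoint of $P$.

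Minimize $\ell(z)$ over the affine functions $\ell$ with $\ell(a)\ge\|a\|^2$ for all $a\in P$. An optimal vertex of this linear program gives a disk $B=\{w:\|w\|^2\le\ell(w)\}$ containing $P$. At least three points of $P$ lie on $\partial B$, and by duality $z$ lies in their hull. Choose a triangle $\Delta\ni z$ spanned by three of them. All this takes $O(|P|)$ time.

A point of $G_+$ outside $CH(P)$ lies beyond some boundary diagonal. Lemma 9, applied to that diagonal and to a vertex of $\Delta$ not on it, puts the point in $B$. So $G_+\subseteq B$, and the vertices of $\Delta$ are extreme points of $CH(G_+)$.

One child is the terminal cell $\Delta$. There is also a child for each edge $[a,b]$ of $\Delta$ with points of $P$ strictly beyond it. Its list consists of those points together with $a$ and $b$, and the new diagonal $[a,b]$ is stored with $B$. Since $CH(P)\subseteq B$, the hulls of the children tile $CH(P)$.

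A nonterminal child inherits a boundary diagonal only if the midpoint of that diagonal lies strictly beyond $[a,b]$. So the children of a cell with four boundary diagonals have at most three. In the other case the children have at most four, and their lists have size at most $2|P|/3+2$. In both cases the lists become strictly shorter. At least every second split along a chain uses a centerpoint, so the total cost of the chain is $O(n)$. □

The conditions for this tree concern a pair $(x,z)$.

- The condition of a triangle is that $z$ is a convex combination of those of its vertices that are farthest from $x$.
- Let the disk stored with a diagonal have caps $D^+$ and $D^-$. The condition of the side of $D^+$ is that, for some $r$,
$$D^-\subseteq B(x,r)\quad\text{and}\quad z\in CH\big(D^+\cap\partial B(x,r)\big).$$
The other side is symmetric.

If $G_+$ is collinear, the tree has the single terminal vertex $CH(G_+)$, with the same condition as a triangle.

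**Lemma 11.**

1. *If $z\in CH(A_+(x))$, there is a vertex $\Delta$ of the tree such that $(x,z)$ satisfies the conditions of $\Delta$ and of every side containing $\Delta$.*
2. *If $(x,z)$ and $(x',z')$ satisfy the conditions of the same vertex, or of opposite sides of an edge, then (3) holds.*

**Proof.** 1. The collinear case is clear. Otherwise let $B=B(x,r_+(x))$. We first find a triangle $\Delta\ni z$ such that, for each diagonal, $B$ contains the cap opposite to $\Delta$.

If $z$ lies on no diagonal, any triangle containing it will do, by Lemma 9. If $z$ lies in the relative interior of a diagonal, then $B$ contains one of its caps. We take the adjacent triangle on the other side, and Lemma 9 handles the remaining diagonals.

Finally, suppose $z$ is a vertex of the triangulation, so that $z\in\partial B$. Shrink $B$ by a homothety centered at $z$ as far as it still contains $G_+$. The resulting disk $B'\subseteq B$ has a second point $b\in G_+$ on its boundary. Choose $z'\in(z,b)$ so close to $z$ that every triangle containing $z'$ contains $z$. The previous cases, applied to $B'$ and $z'$, give $\Delta$.

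Let $D$ be the circumdisk of $\Delta$. The affine function $\pi_B-\pi_D$ is nonpositive at the vertices of $\Delta$ and nonnegative at $z$. Hence $z$ is a convex combination of vertices where it vanishes, and these lie on $\partial B$. All the required conditions follow, with $r=r_+(x)$.

2. In both cases $z$ and $z'$ are convex combinations of points $a$ and $a'$, respectively, all pairs of which satisfy $\|x-a'\|\le\|x-a\|$ and $\|x'-a\|\le\|x'-a'\|$. Squaring and adding gives $(x-x')^t(a-a')\le0$, and hence (3). □

#### 4.2.3. Deciding the duels

**Theorem 12.** *Fix $m$, and let each $S_j$ be a convex polygon or a point. Let $\Phi$ be a property of configurations, given by an elementary formula, such that compatible configurations with property $\Phi$ have $x=x'$. In $O(n+\log k)$ time one can list $O(1)$ tuples $(s_1,\dots,s_m)$, where $s_j$ is a vertex or an edge of $S_j$, with the following guarantee. If a genuine configuration has property $\Phi$, then some listed tuple has $y_j\in s_j$ for all $j$.*

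**Proof.** Consider such a genuine configuration. Each $y_j$ is one of the four cutting vertices of $S_j$ or lies in the relative interior of one of its chains. We try all of the at most $8^m$ possibilities. A cutting vertex is treated as a one-vertex tree whose condition is that $y$ equals that point.

For the correct choice, Lemmas 8 and 11 give a target vertex in each of the $m$ polygon trees and in the tree of $G_+$. At any stage some trees are *fixed* at a vertex and the others are *free*. Initially the trees whose first cell is terminal are fixed.

While some polygon tree is free, we answer duels on the free trees by the following elementary test. Is there a configuration with property $\Phi$ that satisfies the conditions of the fixed vertices and of the sides $U_j$? If not, reject $\prod U_j$. If so, reject $\prod U_j'$.

Suppose all fixed vertices are the correct targets. A negative answer is then truthful by part 1 of Lemmas 8 and 11. Suppose the answer is positive and the target lies in $\prod U_j'$. By part 2 of these lemmas, the configuration found is compatible with the genuine one, so $x=x'$. Adding the two inequalities (4) now gives $y_j=y_j'$ for every $j$. This contradicts Lemma 8 for a free polygon tree. So the oracle is truthful.

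Apply Theorem 7 to the free trees. For each listed pair, fix that tree at that vertex and repeat, until all polygon trees are fixed. There are $O(1)$ branches, each costs $O(n+\log k)$, and at least one fixes only correct targets. □

### 4.3. Reducing the number of elements

We use Clarkson's method of adding violated constraints [8]. Its derandomization by nets is due to Chazelle and Matoušek [7], and the construction of nets in small groups follows Chan [4]. The additional difficulty here is to find such nets for polygons after reading only $O(\log k)$ vertices of each.

**Lemma 13.** *Given five convex polygons with disjoint interiors, one can find in $O(\log k)$ time two of them such that every open disk meeting both also meets one of the other three.*

**Proof.** Shrink each polygon by the factor $1-\eta$ about the centroid of three of its vertices, and add the points $(1,0)/\eta$, $(0,1)/\eta$ and $(-1,-1)/\eta$. We treat $\eta>0$ as in Remark 1. This gives eight pairwise disjoint *sites*, and the five polygons lie inside the triangle spanned by the three points. A disk is *empty* if its interior meets no site. The points of the sites on its boundary are its *contacts*.

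*The empty disks touching at least three sites can be listed in $O(\log k)$ time.* This is essentially the Voronoi vertex computation of [13,14]. We derive it from Theorem 12, so that degenerate positions are covered.

Given three sites, use the bisectors of their closest pairs to enclose them in disjoint convex sets $K_1,K_2,K_3$, each an intersection of two open halfplanes. Let $\Phi$ say that $y_j\in K_j$, that $y_1,y_2,y_3$ are equidistant from $x$, and that they have a prescribed orientation. The point $z$ plays no role, so we take $n=1$.

Suppose two compatible configurations have property $\Phi$ and $x\ne x'$. The segments $I_j=[y_j,y_j']\subseteq K_j$ are disjoint, and by (4) the projections of $x$ and $x'$ on $I_j$ are $y_j$ and $y_j'$. Every point of $(x,y_j]$ has $y_j$ as its unique nearest point in $I_1\cup I_2\cup I_3$, and likewise for $(x',y_j']$. So the three polygonal paths $x\,y_j\,y_j'\,x'$ are simple and meet only at their ends. Three such paths in the plane have opposite cyclic orders at their two ends. This contradicts $\Phi$.

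Theorem 12 therefore applies for each orientation. The same argument shows that at most two points are equidistant from a listed triple of vertices or edges. Projecting these candidates on all eight sites gives the required disks and their contacts.

*The graph joining two sites whenever they are consecutive around one of these disks is planar.* Let $B\ne B'$ be empty disks, and take in each a chord between two contacts. The function $\pi_B-\pi_{B'}$ is nonpositive on the first chord and nonnegative on the second. If their relative interiors meet, it vanishes on both. Then all endpoints lie on both circles, and the chords coincide.

Chords between consecutive contacts of a single disk do not cross either, and the relative interior of a chord avoids all sites. Contracting the sites gives a plane drawing of the graph. As $K_5$ is not planar, two of the five polygons are nonadjacent. We return them, and call them sites $1$ and $2$.

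*The returned pair is correct.* Suppose an open disk meets the original polygons $1$ and $2$ and none of the other three. For small $\eta$ it meets sites $1$ and $2$ and no other site. Say its center is at least as far from site $2$ as from site $1$, and move the center towards its projection on site $2$. The distance to site $2$ falls at unit speed, so it stays below the distances to the six other sites. At some moment it equals the distance to site $1$. We obtain an empty disk touching only sites $1$ and $2$.

Now move the center along their bisector, which is a continuous unbounded curve [17, Definition 6]. Distant centers are nearer to one of the added points, so there is a first position at which a third site is touched. If sites $1$ and $2$ were not consecutive there, their chord would cross a chord between two other contacts. By continuity of projections, so would their chord in a slightly earlier disk, which was shown to be impossible. Hence sites $1$ and $2$ are adjacent, a contradiction. □

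A *range* of points is the set of points outside a closed ball. A range of polytopes is the set of polytopes meeting an open ball.

**Lemma 14.** *For fixed $d$ and $\varepsilon>0$ there is a constant $g\ge2$ with the following property. Given $h\ge1$ points or simplices in $\mathbb R^d$, one can choose in $O(h)$ time a nonempty subset, called a net, that has size at most $\varepsilon h+g$ and meets every range with more than $\varepsilon h$ elements. For $h$ convex polygons with disjoint interiors the same can be done in $O(h\log k)$ time.*

**Proof.** Form groups of $g$ elements, leaving a last group of between $1$ and $g$ elements. For each group but the last, we list at most $g^c$ subsets that include all its ranges, where $c$ depends only on $d$.

For points or simplices, test each subset by an elementary formula. The bound $g^c$ holds because $O(g)$ polynomials of bounded degree in $d+1$ variables have $O(g^{d+1})$ sign patterns [2].

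For polygons, apply Lemma 13 to every five members of the group. Keep the subsets that meet none of these five-element sets in exactly the returned pair. All ranges are kept, and the kept family shatters no five elements. By Sauer's lemma [18] it has at most $\sum_{i\le4}\binom gi$ members.

Greedy selection meets all listed subsets of size above $\varepsilon g$ with at most $1+\varepsilon^{-1}c\ln g$ elements. This is at most $\varepsilon g$ for large $g$. Take these elements from each group, together with the whole last group. A range that misses them has at most $\varepsilon h$ elements. □

We can now describe the reduction. Fix $\mu>0$. The *solution* of an instance is $x_\mu$ together with its two radii. A point *violates* it if its distance from $x_\mu$ exceeds $r_+$, and a polytope does so if its distance is less than $r_-$. Adding nonviolating elements does not change the solution, since it keeps the radii at $x_\mu$ and raises the objective nowhere.

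Put $\delta=d+3$ and $\varepsilon=1/(2\delta^2)$. Let $R$ consist of a net of $G_+$ and a net of $G_-$. Solve $R$, add all violators to $R$, and repeat until there are none.

By Theorem 2, some subinstance $\mathcal B$ with at most $d+2$ elements has the same solution as the whole instance. If no element of $\mathcal B$ violates the solution of $R$, then $R$, $R\cup\mathcal B$ and $\mathcal B$ have the same solution, so there are no violators at all. Each repetition but the last therefore adds a new element of $\mathcal B$.

The violators of each kind form a range that misses the net. So each repetition adds at most $\varepsilon n$ points and $\varepsilon m$ polytopes. In total the reduction solves at most $\delta$ subinstances, each with at most

$$\frac{n}{2\delta}+g\ \text{ points}\quad\text{and}\quad\frac{m}{2\delta}+g\ \text{ polytopes}.\tag{5}$$

### 4.4. Complexity

We first record the linear bound, which uses only the standard part of the method.

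**Theorem 15.** *Fix $d$, and let $G_-$ consist of $m$ simplices, possibly overlapping or of lower dimension. Then $x_\mu$ can be found for any $\mu>0$, and Problem (1) can be solved, in deterministic $O(n+m)$ time.*

**Proof.** Apply the reduction recursively until $n,m\le2g$, when the solution is defined by an elementary formula. By (5), depth $i$ has at most $\delta^i$ subinstances, each of size $O(1+(n+m)(2\delta)^{-i})$. The depth is at most $\lceil\log_{2\delta}(n+m)\rceil$, and summing gives $O(n+m)$. For (1), use Remark 1 and take the limit in Theorem 3. Both the existence and the value of this limit are given by elementary formulas. □

**Theorem 16.** *Let $G_+$ consist of $n$ points in the plane. Let $G_-$ consist of $m$ convex polygons with pairwise disjoint interiors, each stored as an array of at most $k$ vertices in cyclic order. In deterministic time*

$$O(n+m\log k)$$

*one can decide whether Problem (1) is unbounded and, if it is not, find the optimal solution with smallest $r_+$. The same bound holds for maximizing $f_\mu$ for any given $\mu>0$.*

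**Proof.** Let $\mu>0$, and suppose first that $m\le2g$. Let $c$ be the center of the smallest disk enclosing $G_+$. If $x_\mu\in S$, then

$$f_\mu(x_\mu)=-(1+\mu)r_+^2(x_\mu)\le-(1+\mu)r_+^2(c)\le f_\mu(c),$$

so $x_\mu=c$.

Otherwise Theorem 2 extends $x_\mu$ to a genuine $\mu$-balanced configuration. By Theorem 5 we may apply Theorem 12 with $\Phi$ the property of being $\mu$-balanced. For each listed tuple, replace every $S_j$ by $s_j$ and solve the resulting instance in $O(n)$ time by Theorem 15. For a tuple containing all projections of $x_\mu$, the active and contact points at $x_\mu$ are unchanged. By Theorem 2 the maximizer for that tuple is $x_\mu$.

Together with $c$ we have $O(1)$ candidates, one of which is $x_\mu$. Evaluating $f_\mu$ at each of them identifies it. The total time is $O(n+\log k)$.

For general $m$, apply the reduction with $\delta=5$ recursively until $m\le2g$, passing polygons by pointers. A subinstance with $n'$ points and $m'$ polygons costs $O(n'+m'\log k)$ apart from its recursive calls. This covers the nets, the violation tests and the case just treated. By (5) the total time is

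$$O\Bigg(\sum_{i=0}^{\lceil\log_{10}m\rceil}5^i\Big(\frac{n+m\log k}{10^i}+\log k\Big)\Bigg)=O(n+m\log k).$$

The parameter $\mu$ occurs only in elementary formulas, so Remark 1 and Theorem 3 give the result for (1). □

## 5. Worst-case examples

The following instances satisfy the standing assumptions of [17]: the polygons are disjoint and contain no demand point.

**Theorem 17.** *Let $n,m,k\ge3$. Consider a randomized algorithm that, with probability at least $2/3$, correctly solves each instance with $n$ points and $m$ disjoint convex $k$-gons containing none of the points. On some such instance, the expected number of points and vertices that it reads is at least*

$$\frac n3+\frac m6\log_2\Big(1+\frac k6\Big).$$

**Proof.** Let $G_+$ be the vertex set of a regular $n$-gon of radius $1/4$ centered at the origin. For $t\in\{1,\dots,k\}$, let $Q_t$ be the convex polygon with vertices $(1+s_i^2,s_i)$, $i=1,\dots,k$, where

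$$s_i=\frac{i-k}{km}\ \ (i<t),\qquad s_t=0,\qquad s_i=\frac{i}{km}\ \ (i>t).$$

Choose $t_1,\dots,t_m$ independently and uniformly, and let $S_j$ be $Q_{t_j}$ rotated about the origin by $2\pi j/m$. The polygons are disjoint, since $\arctan(1/m)<\pi/m$. The point of $S_j$ nearest to the origin is its vertex number $t_j$, a unit vector $y_j$. For $x\ne0$,

$$f(x)\le\frac{15}{16}-2\max_jx^ty_j+2\min_{a\in G_+}x^ta<\frac{15}{16}=f(0).$$

So the origin is the only correct answer.

Consider two modifications. If one point $a$ is replaced by $8a$, it becomes the only active point at the origin and lies outside $CH(S)$. If one vertex $y_j$ is moved slightly towards the origin, it becomes the only contact point and lies outside $CH(G_+)$. Both modified instances are admissible, and by Theorem 2 the origin is optimal for neither.

The runs on the original and on a modified instance agree until the modified entry is read. So on the original instance each point, and each vertex $y_j$, is read with probability at least $1/3$. The points contribute $n/3$ expected reads.

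Now fix $j$, the random choices of the algorithm, and all $t_i$ with $i\ne j$. A read of a vertex of $S_j$ other than $y_j$ has only two possible results. Hence $y_j$ is among the first $s$ reads of $S_j$ for at most $2^s-1$ values of $t_j$. For $s=\lfloor\log_2(1+k/6)\rfloor$ this event has probability at most $1/6$.

Overall, then, $S_j$ is read at least $s+1$ times with probability at least $1/3-1/6=1/6$. Summing over $j$ gives the bound on average, and hence for some instance. □

## 6. Conclusion and extensions

For convex polygons with disjoint interiors stored in cyclic order, the planar margin maximization problem of [17] has complexity $\Theta(n+m\log k)$. Concavity gives an exact optimality condition, and it also provides a constant-time test that excludes one of two opposite guesses about the contact points. Theorem 7 shows that this weak test suffices to search all the objects together. The constants in the analysis are large, and the algorithm has not been implemented.

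Theorem 15 solves the extension to higher dimensions proposed in [17] in linear time, for fixed dimension and regions given as unions of simplices. It also gives $O(n+km)$ time for overlapping convex polygons, after triangulation.

Disjointness enters Theorem 16 only through Lemma 13. We do not know whether the same deterministic bound holds for overlapping polygons, or whether $m\log k$ can be replaced by $\sum_j\log k_j$ when polygon $j$ has $k_j$ vertices.
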